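# Sharp Tail Conditions for Jeffreys Integrals, Redundancy, and Regret in Exponential Families with Compact Parameter Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Grünwald and Harremoës showed that in a one-dimensional exponential family, a polynomial tail of any order at the end of the parameter interval makes the Shtarkov and Jeffreys integrals finite. We determine how far this extends to dimension $d$. We consider compact convex sets of canonical parameters, which may touch the boundary of the canonical space, and tails that are uniformly $O(r^{-\alpha})$. If $\alpha>(d-1)/d$, the Jeffreys integral is finite and the Clarke–Barron formula for the minimax redundancy holds. If $\alpha>(d-1)/2$, the Shtarkov integral is finite and Rissanen's formula for the minimax regret holds. For $d\ge2$ both statements fail at the threshold. For $\alpha<(d-1)/d$ the largest possible redundancy is $\frac{d-1}{2\alpha}\log n+O(1)$, and the same leading term can occur with a finite Jeffreys integral. Bounded Fisher information guarantees finite regret for such parameter sets exactly when $d\le5$.

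## I. PRELIMINARIES

### A. Why the question matters

Two expansions justify the usual MDL penalty for a model with $d$ parameters. Let $S_n$ be the Shtarkov integral for $n$ observations, so that $\log S_n$ is the minimax regret. Let $R_n$ be the minimax redundancy and $J$ the Jeffreys integral. The expansions are

$$\log S_n=\frac d2\log\frac n{2\pi}+\log J+o(1),\tag{1}$$

$$R_n=\frac d2\log\frac n{2\pi e}+\log J+o(1).\tag{2}$$

They are due to Rissanen [2] and to Clarke and Barron [3]. They hold for exponential families restricted to a convex body in the interior of the parameter space; see also [4]. Xie and Barron [5] reached the boundary for the multinomial family. Takeuchi and Barron [6] treat the whole parameter space for one-dimensional exponential families, and interior compact sets in higher dimensions.

Grünwald and Harremoës [1] asked when these quantities are finite at all. For left-truncated one-dimensional families they found that finite redundancy and finite regret are equivalent, and that both follow from $J<\infty$. In their $\beta$-case the parameter interval is compact and ends at a heavy-tailed distribution. There the regret is finite, and a density of order $x^{-1-\alpha}$ gives $J<\infty$ for every $\alpha>0$ [1, Theorem 10]; see also [7, Theorem 13]. They further announce that a finite regret is at most $\log n+O(1)$. For unbounded support in several dimensions they give one three-dimensional example, with finite redundancy and infinite regret.

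We study the $\beta$-case in every dimension. The condition $\alpha>0$ splits into two conditions, $\alpha>(d-1)/d$ and $\alpha>(d-1)/2$. Sections II–IV show that the first gives (2) and the second gives (1), with no smoothness assumption on the base measure or on the boundary of the parameter set. Section V gives matching lower bounds. The extremal examples are standard models. For instance, the $d$-parameter normal inverse Gaussian family has redundancy $(d-1)\log n+O(1)$ when $d\ge3$.

Three ideas are borrowed. The exponent $(d-1)/2$ and the nearest-point construction in Lemma 8 come from the polytope approximations of Dudley [8] and of Bronshteyn and Ivanov [9]. Arya, da Fonseca and Mount [10] use Mahler's inequality to show that a cap or its dual cap must be large, and Lemma 4 adapts this to likelihood regions. The main redundancy lower bound starts from an inequality of Haussler and Opper [11], who relate redundancy to Hellinger metric entropy.

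### B. Definitions and quoted results

Let $Q$ be a $\sigma$-finite Borel measure on $\mathbb R^d$ that is not concentrated on a hyperplane. Put

$$Z(\beta)=\int e^{\beta\cdot x}\,dQ(x),\qquad \psi=\log Z,\qquad \frac{dP_\beta}{dQ}(x)=e^{\beta\cdot x-\psi(\beta)},$$

and $\Gamma^{\rm can}=\{Z<\infty\}$. The function $\psi$ is strictly convex on $\Gamma^{\rm can}$. In the interior, the Fisher information $I_\beta=\nabla^2\psi(\beta)$ is positive definite.

We call $(\Gamma,Q)$ a *compact family* if $\Gamma\subseteq\Gamma^{\rm can}$ is compact and convex with interior points. It is *full* if $\Gamma=\Gamma^{\rm can}$. It has *tails of order* $\alpha>0$ if, for some $K$,

$$\sup_{\beta\in\Gamma}P_\beta(|X|>r)\le Kr^{-\alpha}\qquad\text{for all }r>0 .$$

This implies tails of every smaller order.

A sample with sum $t$ has log-likelihood $\ell_t(\beta)=\beta\cdot t-n\psi(\beta)$. The random sum is denoted $T$. We have

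$$S_n=\int\sup_{\beta\in\Gamma}e^{\ell_t(\beta)}dQ^n,\qquad R_n=\inf_M\sup_{\beta\in\Gamma}D(P_\beta^n\|M),\qquad J=\int_{\operatorname{int}\Gamma}(\det I_\beta)^{1/2}d\beta .$$

We write $R_n(U)$ and $J(U)$ when $\Gamma$ is replaced by a subset $U$. For a Borel set $E\subseteq\mathbb R^d$, let $S_n[E]$ be the part of the Shtarkov integral over samples with $t\in E$, and let $q_n(E)=\sup_{\beta\in\Gamma}P^n_\beta(T\in E)$.

Let $\rho(\beta)$ be the distance from $\beta\in\Gamma$ to $\partial\Gamma$. We split $\Gamma$ into the compact convex set $\Gamma_\delta=\{\rho\ge\delta\}$ and the layer $L_\delta=\{\rho<\delta\}$. If $\Gamma$ contains a ball of radius $\rho_0>\delta$, then $\Gamma_\delta$ contains a translate of $(1-\delta/\rho_0)\Gamma$. Hence $\operatorname{vol}L_\delta\le C\delta$ for all $\delta>0$.

Logarithms are natural, $B(r)$ is the closed ball of radius $r$ about $0$, and

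$$p=(d-1)/2 .$$

Positive constants $c,C$ may change from line to line. They depend only on the family and on the chosen tail order.

We use two published results.

* *Interior asymptotics* [2], [3], [4], [6]. Let $U$ be a convex body in the interior of $\Gamma^{\rm can}$. The integral of the maximized likelihood over samples whose maximum likelihood estimate lies in $U$ is $(1+o(1))(n/2\pi)^{d/2}J(U)$. Moreover, (2) holds for $R_n(U)$ and $J(U)$.
* *Mahler's inequality* (see [12]). If $H\subset\mathbb R^d$ is a convex body with $0$ in its interior and $H^\circ=\{v: v\cdot y\le1\text{ for all }y\in H\}$, then $\operatorname{vol}H\cdot\operatorname{vol}H^\circ\ge c_d>0$.

## II. WHEN CAN JEFFREYS' PRIOR BE NORMALIZED?

**Lemma 1:** Suppose a compact family has tails of order $\gamma\in(0,1)$. Then for all $\beta,\beta'\in\Gamma$ and $r>0$,

$$|\psi(\beta)-\psi(\beta')|\le C|\beta-\beta'|^\gamma,\tag{3}$$

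$$P^n_\beta(|T|>r)\le Cnr^{-\gamma}.\tag{4}$$

*Proof:* For $h>0$,

$$E_\beta\min(1,h|X|)=\int_0^1P_\beta(|X|>u/h)\,du\le Ch^\gamma .$$

Since $\min(1,|T|/r)\le\sum_i\min(1,|X_i|/r)$, this gives (4). With $h=|\beta-\beta'|$ it also gives

$$Z(\beta')/Z(\beta)\ge E_\beta e^{-h|X|}\ge1-Ch^\gamma .$$

Taking logarithms and exchanging $\beta$ and $\beta'$ proves (3) for small $h$. A longer segment can be cut into a bounded number of short ones. ∎

**Theorem 2:** A compact family with tails of order $\alpha>(d-1)/d$ has $J<\infty$.

*Proof:* Choose $\gamma$ with $(d-1)/d<\gamma<\min(\alpha,1)$. Moving a distance $\rho(\beta)$ in the direction of the gradient, and using convexity and (3), we get $|\nabla\psi(\beta)|\le C\rho(\beta)^{\gamma-1}$.

Let $U_k=\{2^{-k-1}\le\rho<2^{-k}\}$. The map $\nabla\psi$ is injective and has Jacobian $\det I_\beta$. By the Cauchy–Schwarz inequality,

$$J(U_k)\le\big(\operatorname{vol}U_k\cdot\operatorname{vol}\nabla\psi(U_k)\big)^{1/2}\le C\,2^{-k(1-d(1-\gamma))/2}.$$

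Here $d(1-\gamma)<1$, and $U_k$ is empty for very negative $k$. The sum over $k\in\mathbb Z$ is therefore finite. ∎

## III. HOW LARGE CAN THE REDUNDANCY BE?

Define

$$N_n(\alpha)=\begin{cases}n^{d/2},&\alpha>(d-1)/d,\\ n^{d/2}(1+\log n),&\alpha=(d-1)/d,\\ n^{(d-1)/(2\alpha)},&\alpha<(d-1)/d.\end{cases}$$

**Theorem 3:** Let a compact family have tails of order $\alpha>0$.

1) $R_n\le\log N_n(\alpha)+C$ for all $n\ge1$.
2) If $\alpha>(d-1)/d$, then (2) holds.

Throughout this section the family has tails of order $\gamma\in(0,1)$. By (3), $\ell_t$ is continuous on $\Gamma$. It has a unique maximizer $\hat\beta(t)$ there, which depends continuously on $t$. Put

$$G_t(\beta)=\ell_t(\hat\beta(t))-\ell_t(\beta),\qquad A_t=\{\beta\in\Gamma:G_t(\beta)\le1\}.$$

The function $G_t$ is convex and nonnegative, so $A_t$ is convex.

### A. A volume bound for Shtarkov integrals

The next lemma combines two priors. One is uniform in the canonical parameter, and the other is uniform in the sufficient statistic. Mahler's inequality shows that they cannot both give small mass to $A_t$.

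**Lemma 4:** Let $r\ge n$, and let $E\subseteq B(r)$ be a Borel set with $A_t\subseteq L_\delta$ for all $t\in E$. Then

$$S_n[E]\le C(\delta r^d)^{1/2}q_n(E).$$

*Proof:* Let $\Pi_1$ be Lebesgue measure on $L_\delta$. Let $\Pi_2$ be the image under $\hat\beta$ of Lebesgue measure on $B(2r)$. We first show that

$$\Pi_1(A_t)\,\Pi_2(A_t)\ge c\qquad(t\in E).\tag{5}$$

Fix $t\in E$, and write $\hat\beta=\hat\beta(t)$ and $A=A_t-\hat\beta$. Both $\Gamma$ and $\psi|_\Gamma$ are bounded, so $G_t\le C_0r$ on $\Gamma$ for some $C_0\ge1$. By convexity $A\supseteq(\Gamma-\hat\beta)/(C_0r)$. Thus $A$ contains a ball of radius $c_0/r$.

Let $H=A+B(1/r)$. This set lies in a translate of $(1+1/c_0)A$, so $\operatorname{vol}H\le C\Pi_1(A_t)$. It contains $B(1/r)$ because $0\in A$. Hence $H^\circ\subseteq B(r)$, and Mahler's inequality gives $\operatorname{vol}H^\circ\ge c/\Pi_1(A_t)$.

Take $v\in H^\circ$. For every $\beta\in\Gamma$, convexity puts $(\beta-\hat\beta)/\max(1,G_t(\beta))$ in $A$. Therefore

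$$v\cdot(\beta-\hat\beta)\le\max(1,G_t(\beta)).$$

The point $\beta'=\hat\beta(t+v/2)$ satisfies $\ell_{t+v/2}(\beta')\ge\ell_{t+v/2}(\hat\beta)$, so

$$G_t(\beta')\le\tfrac12v\cdot(\beta'-\hat\beta)\le\tfrac12\max(1,G_t(\beta')).$$

This forces $\beta'\in A_t$. Hence $\Pi_2(A_t)\ge2^{-d}\operatorname{vol}H^\circ$, and (5) follows.

Now let $\Pi=\lambda\Pi_1+\lambda^{-1}\Pi_2$ with $\lambda=(r^d/\delta)^{1/2}$. Its total mass is at most $C(\delta r^d)^{1/2}$. By (5) and the arithmetic–geometric mean inequality, $\Pi(A_t)\ge c$. Consequently

$$e^{\ell_t(\hat\beta(t))}\le C\int e^{\ell_t(\beta)}d\Pi(\beta)\qquad(t\in E).$$

Integrating over the samples with $t\in E$ completes the proof. ∎

### B. Splitting the sample space

Let $r_k=2^kn$. Put $E_0=B(n)$ and $E_k=B(r_k)\setminus B(r_{k-1})$ for $k\ge1$. Let

$$b=n^{1/\gamma},\qquad \sigma=\frac12\Big(d-\frac1{1-\gamma}\Big).$$

Note that $\sigma$ has the sign of $(d-1)/d-\gamma$. Let $m\ge0$ be the largest index with $r_m\le b$, and put $F=B(r_m)$.

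**Lemma 5:** We have

$$S_n[E_k]\le Cn^{d/2}2^{\sigma k}\quad(k\le m),\qquad S_n[E_k]\le Cr_k^{\,p}\,q_n(E_k)\quad(k>m).\tag{6}$$

In particular, $S_n[F]\le CN_n(\gamma)$.

*Proof:* Let $k\ge1$, $t\in E_k$, $\beta\in A_t$ and $\rho=\rho(\beta)$. The point $\beta+\rho t/|t|$ lies in $\Gamma$, and its log-likelihood exceeds that of $\beta$ by at most $1$. By (3), $\rho|t|\le1+Cn\rho^\gamma$. One of the two terms on the right is at least $\rho|t|/2$. Hence $A_t\subseteq L_{\delta_k}$, where

$$\delta_k=C\big(r_k^{-1}+2^{-k/(1-\gamma)}\big).$$

For large enough $C$ this also holds for $k=0$, since then $L_{\delta_0}=\Gamma$. Lemma 4 gives

$$S_n[E_k]\le C\big(r_k^{\,p}+n^{d/2}2^{\sigma k}\big)q_n(E_k).$$

The first term in the bracket exceeds the second exactly when $r_k>b$. This proves (6). For the last assertion, sum over $k\le m$, using $2^m\le b/n$ and $n^{d/2}(b/n)^\sigma=b^p$. ∎

We also need an estimate across the boundary layer. Fix a small $\delta>0$. If one of the points $\beta$, $\hat\beta(t)$ lies in $L_\delta$ and the other in $\Gamma_{2\delta}$, then

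$$G_t(\beta)\ge c_\delta n\tag{7}$$

for some $c_\delta>0$. Indeed, $G_t$ is nondecreasing along the segment from $\hat\beta(t)$ to $\beta$. This segment contains a piece of length $\delta$ inside $\Gamma_\delta$. On that piece the second derivative of $G_t$ is at least $n$ times the least eigenvalue of the Fisher information over $\Gamma_\delta$.

**Lemma 6:** Suppose $\gamma>(d-1)/d$, and let $F^\delta=\{t\in F:\hat\beta(t)\in L_{2\delta}\}$. There is a function $\varepsilon(\delta)$, tending to $0$ with $\delta$, such that for each small $\delta$ and all large $n$,

$$S_n[F^\delta]\le\varepsilon(\delta)\,n^{d/2}.$$

*Proof:* Apply (7) with $2\delta$ in place of $\delta$. For large $n$ it shows that $A_t\subseteq L_{4\delta}$ for all $t\in F^\delta$. Each $S_n[F^\delta\cap E_k]$ can now be bounded both by Lemma 4 and by (6). We may therefore take

$$\varepsilon(\delta)=C\sum_{k\ge0}\min\big(\delta^{1/2}2^{dk/2},\,2^{\sigma k}\big).$$

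Since $\sigma<0$, this tends to $0$ by dominated convergence. ∎

### C. Proof of Theorem 3

If $\alpha\le(d-1)/d$, take $\gamma=\alpha$. Otherwise take $(d-1)/d<\gamma<\min(\alpha,1)$. In both cases $N_n(\gamma)=N_n(\alpha)$.

Let $j(t)=0$ on $F$, and $j(t)=i$ on $E_{m+i}$ for $i\ge1$. Since $r_m>b/2$, (4) gives $P^n_\beta(j(T)\ge i)\le C2^{-\gamma i}$. Thus $E_\beta\, j(T)\le C$, uniformly in $\beta$ and $n$.

For $U\subseteq\Gamma$, code with the density proportional to

$$f_U=2^{-(p+1)j(t)}\sup_{\beta\in U}e^{\ell_t(\beta)}.$$

For $\beta\in U$ we have $\ell_t(\beta)-\log f_U\le(p+1)j(t)\log2$. Hence

$$e^{R_n(U)}\le C\int f_U\,dQ^n,\tag{8}$$

with $C$ independent of $U$. By (6), the samples with $t\notin F$ contribute at most

$$C\sum_{i\ge1}2^{-(p+1)i}(2^ib)^p\le Cb^p$$

to this integral. Since $b^p\le N_n(\gamma)$, taking $U=\Gamma$ and using Lemma 5 proves part 1).

For part 2), note that $b^p=o(n^{d/2})$, and take $U=L_\delta$. By (7), (8) and Lemma 6,

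$$e^{R_n(L_\delta)}\le C\big(S_n[F^\delta]+e^{-c_\delta n}S_n[F]+b^p\big)\le\big(C\varepsilon(\delta)+o(1)\big)n^{d/2}.$$

Mix codes for $\Gamma_\delta$ and $L_\delta$, with weights proportional to $e^{R_n(\Gamma_\delta)}$ and $e^{R_n(L_\delta)}$. Together with monotonicity this gives

$$e^{R_n(\Gamma_\delta)}\le e^{R_n}\le e^{R_n(\Gamma_\delta)}+e^{R_n(L_\delta)}.$$

Divide by $n^{d/2}$, apply the interior asymptotics to $\Gamma_\delta$, and then let $\delta\to0$. Since $J(\Gamma_\delta)\uparrow J<\infty$, we obtain (2). ∎

## IV. WHEN DOES THE NML DISTRIBUTION EXIST?

**Theorem 7:** Suppose a compact family satisfies one of the following conditions.

1) It has tails of order $\alpha>(d-1)/2$.
2) $d\ge3$ and $\sup_{\beta\in\Gamma}E_\beta|X|^{(d-1)/2}<\infty$.

Then $J<\infty$, $S_n<\infty$ for every $n$, and (1) holds.

To include the exact moment in condition 2), we need a single prior that serves all large values of $t$.

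**Lemma 8:** Let a compact family have tails of order $\gamma\in(0,1)$. Let $\Pi$ be the image of Lebesgue measure on $\Gamma+B(3)$ under the nearest-point map onto $\Gamma$. If $|t|\ge n^{2/\gamma}$, then

$$e^{\ell_t(\hat\beta(t))}\le C|t|^p\int e^{\ell_t(\beta)}d\Pi(\beta).$$

*Proof:* Write $r=|t|\ge1$ and $\hat\beta=\hat\beta(t)$. The points

$$y=\hat\beta+\lambda t/r+v,\qquad1\le\lambda\le2,\quad v\perp t,\quad|v|\le r^{-1/2},$$

form a cylinder of volume $cr^{-p}$ inside $\Gamma+B(3)$. Let $\beta$ be the point of $\Gamma$ nearest to such a $y$. It suffices to show that $G_t(\beta)\le C$.

Put $z=r^{1/2}|\hat\beta-\beta|$. Expanding the inequality $(y-\beta)\cdot(\hat\beta-\beta)\le0$ gives

$$t\cdot(\hat\beta-\beta)\le(z-z^2)/\lambda\le z-z^2/2 .$$

By (3),

$$G_t(\beta)\le z-z^2/2+Cnr^{-\gamma/2}z^\gamma\le z-z^2/2+Cz^\gamma .$$

The right side is bounded above for $z\ge0$. ∎

*Proof of Theorem 7:* We first choose a tail order $\gamma$ with $(d-1)/d<\gamma<1$ such that, with $b=n^{1/\gamma}$,

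$$\sup_{\beta\in\Gamma}E_\beta|T|^p\le Cb^p.\tag{9}$$

If $d\le2$, then $p=(d-1)/d$. Take $p<\gamma<\min(\alpha,1)$ and integrate (4). If $d\ge3$, then $p\ge1$ and condition 1) implies condition 2). Every $\gamma<1$ is then a tail order, and Minkowski's inequality gives $E_\beta|T|^p\le Cn^p\le Cb^p$. In both cases Theorem 2 shows that $J<\infty$.

Use the notation of Section III. By (6), (9) and Markov's inequality, $S_n[E_k]\le Cb^p$ for every $k>m$. At most $C(1+\log n)$ of these shells meet $B(b^2)$. By Lemma 8 and (9),

$$S_n[\mathbb R^d\setminus B(b^2)]\le C\int E_\beta|T|^p\,d\Pi(\beta)\le Cb^p .$$

Thus $S_n[\mathbb R^d\setminus F]\le Cb^p(1+\log n)$, which is $o(n^{d/2})$ because $p/\gamma<d/2$. With Lemma 5 this proves that every $S_n$ is finite.

If $\hat\beta(t)\in\Gamma_{2\delta}$, then by concavity $\hat\beta(t)$ is also the unrestricted maximum likelihood estimate. By the interior asymptotics, these samples contribute $(1+o(1))(n/2\pi)^{d/2}J(\Gamma_{2\delta})$ to $S_n$. By Lemma 6 and the previous paragraph, all other samples contribute at most $(\varepsilon(\delta)+o(1))n^{d/2}$. Letting $n\to\infty$ and then $\delta\to0$ proves (1). ∎

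## V. COUNTEREXAMPLES

In this section $d\ge2$.

### A. Generalized hyperbolic families

For $\alpha>0$, let $\nu$ be the probability measure on $(0,\infty)$ with density proportional to $w^{-\alpha-1}e^{-1/(2w)}$. Define

$$Q_\alpha=\int\mathcal N(0,w\,\mathrm{Id})\,e^{-w/2}\,d\nu(w).$$

Its partition function is

$$Z(\beta)=\int e^{-sw}d\nu(w),\qquad s=\frac{1-|\beta|^2}2 .$$

Hence $\Gamma^{\rm can}=B(1)$, and we take $\Gamma=B(1)$. The distributions $P_\beta$ are generalized hyperbolic [13], with $\beta$ as skewness parameter and the other parameters fixed.

**Theorem 9:** The full compact family $(B(1),Q_\alpha)$ has tails of order $\alpha$, and the following hold.

1) For each $n$, $S_n<\infty$ if and only if $\alpha>(d-1)/2$.
2) $J<\infty$ if and only if $\alpha>(d-1)/d$.
3) $R_n=\log N_n(\alpha)+O(1)$.

*Proof:* Under $P_\beta$ we can write $X=W\beta+W^{1/2}Y$. Here $Y$ is standard Gaussian, and $W$ is independent of $Y$ with law $e^{-sw}d\nu(w)/Z(\beta)$. Since $c\le Z\le1$ on $\Gamma$, we have $P(W>r)\le Cr^{-\alpha}$. The tail bound follows from $|X|\le(3W+|Y|^2)/2$.

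Theorems 2, 3 and 7 now give the finiteness statements and the upper bound in 3). They also give all of 3) when $\alpha>(d-1)/d$. Three lower bounds remain.

*The Shtarkov integral.* The density of $Q_\alpha$ is proportional to $u^{-\alpha-d/2}K_{\alpha+d/2}(u)$, where $u=(1+|x|^2)^{1/2}$ and $K$ is the modified Bessel function. At infinity it is therefore of exact order $e^{-|x|}|x|^{-\alpha-(d+1)/2}$. Since $Z=1$ on the unit sphere, the choice $\beta=x_1/|x_1|$ gives

$$S_n\ge\int e^{|x|}dQ_\alpha(x)\ge c\int_1^\infty r^{p-\alpha-1}dr .$$

This diverges when $\alpha\le p$.

*The Jeffreys integral.* From now on let $\alpha\le(d-1)/d$, and put $\eta=d\alpha-d+1\le0$. Write $\psi(\beta)=\kappa(s)$. For $0<s\le1/2$, the variable $W$ falls in each of the intervals $[1/s,2/s]$ and $[3/s,4/s]$ with probability at least $cs^\alpha$. Its mean is at distance at least $1/(2s)$ from one of them. Hence

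$$-\kappa'(s)=EW\ge cs^{\alpha-1},\qquad\kappa''(s)=\operatorname{Var}W\ge cs^{\alpha-2}.\tag{10}$$

Since $I_\beta=-\kappa'(s)\,\mathrm{Id}+\kappa''(s)\beta\beta^{\mathsf T}$, we get $(\det I_\beta)^{1/2}\ge cs^{\eta/2-1}$ for $s\le1/4$. Thus $J=\infty$.

*The redundancy.* The Bhattacharyya distance between $P_\beta$ and $P_{\beta'}$ is

$$\Delta(\beta,\beta')=\frac{\psi(\beta)+\psi(\beta')}2-\psi\Big(\frac{\beta+\beta'}2\Big).$$

For every prior probability $\Pi$ we have [11]

$$R_n\ge-\int\log\Big(\int e^{-n\Delta(\beta,\beta')}d\Pi(\beta')\Big)d\Pi(\beta).\tag{11}$$

To see this, bound $R_n$ below by the mutual information between parameter and sample. Replacing the posterior by the distribution proportional to $e^{\ell_t(\beta)/2}d\Pi(\beta)$ can only decrease the expected log posterior-to-prior ratio. Jensen's inequality over the sample then gives (11).

Let $n$ be so large that $h=n^{-1/\alpha}\le1/8$. Write $\beta=(1-2s)^{1/2}\omega$ with $|\omega|=1$. Under $\Pi$, let $\omega$ be uniform, and let $s$ be independent of it with density $s^{\eta/2-1}/V$ on $[h,1/4]$. Evaluating the normalizer $V$ shows that $n^{d/2}V\ge cN_n(\alpha)$. By (11), it remains to prove that for every $\beta$ in the support of $\Pi$,

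$$\int_h^{1/4}\!\!\int e^{-n\Delta(\beta,\beta')}\,d\omega'\,(s')^{\eta/2-1}ds'\le Cn^{-d/2}.\tag{12}$$

Put $\bar s=(s+s')/2$ and $\varphi=|\omega-\omega'|$. The midpoint of $\beta$ and $\beta'$ has $s$-coordinate $\bar s+|\beta-\beta'|^2/8$. Therefore

$$\Delta=\Big[\frac{\kappa(s)+\kappa(s')}2-\kappa(\bar s)\Big]+\Big[\kappa(\bar s)-\kappa\big(\bar s+|\beta-\beta'|^2/8\big)\Big].$$

Also $|\beta-\beta'|^2\ge|\beta||\beta'|\varphi^2\ge\varphi^2/2$. Applying (10) to the two brackets, we obtain

$$\Delta\ge c(s-s')^2\bar s^{\,\alpha-2}+c\min\big(\varphi^2\bar s^{\,\alpha-1},\varphi^{2\alpha}\big).\tag{13}$$

A spherical cap of radius $u$ has measure at most $Cu^{d-1}$. Hence for all $a>0$,

$$\int e^{-a\varphi^2}d\omega'\le Ca^{-p},\qquad\int e^{-a\varphi^{2\alpha}}d\omega'\le Ca^{-p/\alpha}.\tag{14}$$

First consider $s/2\le s'\le2s$. By (14), the second term of (13) gives an angular integral of at most $C(ns^{\alpha-1})^{-p}+Ch^p$. This is at most $C(ns^{\alpha-1})^{-p}$, because $s\ge h$ implies $ns^{\alpha-1}\le1/h$. The first term of (13) gives a Gaussian integral in $s'$. So this range contributes at most

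$$C\,s^{\eta/2-1}\,(ns^{\alpha-2})^{-1/2}\,(ns^{\alpha-1})^{-p}=Cn^{-d/2}.$$

For all other $s'$ we have $|s-s'|\ge2\bar s/3$. Considering $\varphi^2\le\bar s$ and $\varphi^2>\bar s$ separately in (13) gives $\Delta\ge c((s')^\alpha+\varphi^{2\alpha})$. By (14) and the substitution $s'=hu$, this range contributes at most

$$Ch^p\,h^{\eta/2}\int_1^\infty u^{\eta/2-1}e^{-cu^\alpha}du\le Ch^{d\alpha/2}=Cn^{-d/2}.$$

This proves (12). ∎

*Example 10 (The normal inverse Gaussian family):* For $\alpha=1/2$ we have $\psi(\beta)=-(1-|\beta|^2)^{1/2}$. Theorem 9 gives

$$R_n=\log n+\log\log n+O(1)\quad(d=2),\qquad R_n=(d-1)\log n+O(1)\quad(d\ge3),$$

and the regret is infinite in both cases. For $d=3$ the base density has the same decay as the example in [1, Section IV]. The case $d=2$ is an example of the kind conjectured there.

**Corollary 11:** Consider compact families whose Fisher information is bounded on the interior of $\Gamma$. They satisfy $J<\infty$ and (2) in every dimension. They satisfy (1) if $d\le5$. For every $d\ge6$, one of them has infinite regret at all sample sizes.

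*Proof:* A bounded Hessian makes the mean $\nabla\psi$ bounded, so $E_\beta|X|^2\le C$ in the interior. By convexity of $\psi$ and Fatou's lemma along segments, the same bound holds on $\partial\Gamma$. The family thus has tails of order $2$, and Theorems 2 and 3 apply. Theorem 7 applies through condition 1) if $d\le4$ and through condition 2) if $d=5$.

For $d\ge6$, take $Q_{5/2}$. Its second moments are uniformly bounded, and Theorem 9 gives $S_n=\infty$. ∎

### B. Large redundancy with a finite Jeffreys integral

In Theorem 9 the excess redundancy comes together with $J=\infty$. One might therefore hope to replace the tail condition for (2) by the assumption $J<\infty$. This fails for every $\alpha$ below the threshold.

**Theorem 12:** Let $d\ge2$ and $0<\alpha<(d-1)/d$. There is a full compact family with tails of order $\alpha$ such that $J<\infty$, $S_1=\infty$, and

$$R_n=\frac{d-1}{2\alpha}\log n+O(\log\log n).$$

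*Proof:* For all large $k$, choose pairwise disjoint balls of radius $k^{-2}$ with centers on the unit sphere. Inside the $k$th ball choose disjoint balls of radius $k2^{-k}$, again with centers on the sphere. We can arrange that the set $\Omega_k$ of these centers satisfies

$$c(2^k/k^3)^{d-1}\le|\Omega_k|\le C2^{(d-1)k}.$$

Start from the measure $Q_3$ of Section V-A. For each $k$ and each $\omega\in\Omega_k$, add an atom of mass $4^{-\alpha k}\exp(-4^k)$ at $4^k\omega$. This atom contributes

$$g_\omega(\beta)=4^{-\alpha k}\exp\big(-4^k(1-\beta\cdot\omega)\big)$$

to $Z(\beta)$. Call it *active* at $\beta\in B(1)$ if $|\beta-\omega|<k2^{-k}$. At most one atom is active at any $\beta$.

Since $1-\beta\cdot\omega\ge|\beta-\omega|^2/2$, an inactive atom has $g_\omega(\beta)\le e^{-k^2/2}$. Moreover $\sum_k|\Omega_k|16^ke^{-k^2/2}<\infty$. Hence $\Gamma^{\rm can}=B(1)$, and $c\le Z\le C$ on this ball. Apart from the active atom, the contribution to $E_\beta|X|^2$ is uniformly bounded. An active atom of norm $4^k$ has probability at most $C4^{-\alpha k}$. The family therefore has tails of order $\alpha$.

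If no atom is active, then $I_\beta\preceq C\,\mathrm{Id}$. If $\omega\in\Omega_k$ is active, then

$$I_\beta\preceq E_\beta XX^{\mathsf T}\preceq C\big(\mathrm{Id}+16^kg_\omega(\beta)\,\omega\omega^{\mathsf T}\big),$$

so $(\det I_\beta)^{1/2}\le C(1+4^kg_\omega(\beta)^{1/2})$. The slice of $B(1)$ on which $1-\beta\cdot\omega=u$ has area at most $Cu^p$. Thus $\int_{B(1)}g_\omega^{1/2}d\beta\le C2^{-\alpha k}4^{-(p+1)k}$, and

$$J\le C+C\sum_k|\Omega_k|\,2^{-\alpha k}4^{-pk}\le C+C\sum_k2^{-\alpha k}<\infty .$$

On the other hand, choosing $\beta=\omega$ at each atom gives $S_1\ge c\sum_k|\Omega_k|4^{-\alpha k}$. This diverges because $2\alpha<d-1$.

Finally, let $k$ be the largest integer with $n4^{-\alpha k}\ge\log^2n$, and draw $\beta$ uniformly from $\Omega_k$. The sample misses the atom $4^k\beta$ with probability at most $\exp(-c\log^2n)$. It contains another atom of norm $4^k$ with probability at most $Cn|\Omega_k|e^{-k^2/2}$. Since $k$ is of order $\log n$, the sample identifies $\beta$ with error probability $o(1/\log n)$. Fano's inequality gives

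$$R_n\ge\log|\Omega_k|-O(1)\ge\frac{d-1}{2\alpha}\log n-O(\log\log n).$$

The upper bound is Theorem 3. ∎

Thus the implication from $J<\infty$ to finite regret [1, Theorem 9] already fails for a full family on a disk.

## VI. DISCUSSION

Table I collects the results. The generalized hyperbolic family with the given $\alpha$ realizes every entry in its row.

**TABLE I.** Worst case over compact families with tails of order $\alpha$, for $d\ge2$

| Tail order | Jeffreys integral | Minimax redundancy | Minimax regret |
|---|---|---|---|
| $0<\alpha<\frac{d-1}d$ | $\infty$ | $\frac{d-1}{2\alpha}\log n+O(1)$ | $\infty$ |
| $\alpha=\frac{d-1}d$ | $\infty$ | $\frac d2\log n+\log\log n+O(1)$ | $\infty$ |
| $\frac{d-1}d<\alpha\le\frac{d-1}2$ | finite | formula (2) | $\infty$ |
| $\alpha>\frac{d-1}2$ | finite | formula (2) | formula (1) |

For $d=1$ both thresholds equal zero, so every polynomial tail falls in the last row, in agreement with [1]. For $d=2$ both equal $1/2$. From $d=3$ on they separate. A uniformly bounded first moment then always suffices for (2), while the number of moments needed to guarantee that the NML distribution exists grows linearly with $d$.

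Unbounded parameter sets, which include the $\mu$-case of [1], are not covered here. We also leave open whether (1) holds in the third row whenever the Shtarkov integral is finite.
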